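\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}

\title{Which Density Is the Hardest to Cut?\\
Sharp Upper Bounds on Weighted Cheeger Constants and Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Miller, Walkington and Wang related the $(1,2)$-sparsity $\Phi$ of an $L$-Lipschitz probability density on $\RR^d$ to its $(1,3)$-principal eigenvalue $\lambda_2$. We ask how large these quantities can be. For every $d\ge3$ we prove
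\[
\Phi\le\frac{2\,\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\,L
\qquad\text{and}\qquad
\lambda_2\le\frac{3(2d-1)}{(d+1)^2}\,L^2 ,
\]
with equality in either bound exactly when the graph of the density is a circular cone of slope $L$. In the plane, no density attains the first bound. We also treat other exponents, and deduce that balls have the smallest constant in the improved Poincar\'e inequality for $p=1$ and $p=2$ when $d\ge3$.
\end{abstract}

\section{Introduction}

A method for clustering a probability density usually returns a cut together with a score, and a low score is read as evidence of two clusters. Such a reading needs a baseline: one has to know what score a density with no cluster structure would receive.

Chu, Miller, Walkington and Wang~\cite{CMWW20} proposed two scores for an $L$-Lipschitz density $\rho$, the optimal sparsity $\Phi$ and the principal eigenvalue $\lambda_2$. Their Cheeger and Buser inequalities bound each score in terms of the other, but do not say how large either can be. This leads to two questions.
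\begin{enumerate}
\item What are the largest values of $\Phi$ and $\lambda_2$ among $L$-Lipschitz densities on $\RR^d$?
\item Which densities attain them? That is, which density is the hardest to cut?
\end{enumerate}
These questions are special to the exponents chosen in~\cite{CMWW20}. For those exponents, $\Phi/L$ and $\lambda_2/L^2$ are unchanged when $\rho$ is multiplied by a constant and when space is dilated. So they measure shape alone, and can be maximized with no constraint on volume, diameter or moments.

We answer both questions for the main setting $(\alpha,\beta,\gamma)=(1,2,3)$ in every dimension $d\ge3$. The unique hardest shape, for both scores, is the cone $(1-|x|)_+$. Its scores are of order $L/\sqrt d$ and $L^2/d$. In high dimension, therefore, every Lipschitz density has a cut whose sparsity is much smaller than $L$.

\subsection{Definitions}

Throughout, $d\ge2$, $\alpha\ge0$, $\beta=\alpha+1$ and $\gamma=\alpha+2$.

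\begin{definition}
An \textbf{$L$-Lipschitz density} is a nonzero function $\rho:\RR^d\to[0,\infty)$, $L$-Lipschitz on all of $\RR^d$, for which the measure $d\mu=\rho^\alpha dx$ on $\Omega=\{\rho>0\}$ is finite. It is a \textbf{cone} if $\rho(x)=L(R-|x-o|)_+$ for some $R>0$ and $o\in\RR^d$.
\end{definition}

We write $\EE$ and $\Var$ for mean and variance under $\mu/\mu(\Omega)$. A density tends to $0$ at infinity, since the ball of radius $\rho(x)/2L$ about $x$ has mass at least a constant times $\rho(x)^{d+\alpha}$.

\begin{definition}[\cite{CMWW20}]
For $A$ of locally finite perimeter in $\Omega$, let $P(A)=\int_{\Omega\cap\partial^*A}\rho^\beta\,d\mathcal H^{d-1}$. The optimal \textbf{$(\alpha,\beta)$-sparsity} and the \textbf{$(\alpha,\gamma)$-principal eigenvalue} are
\[
\Phi=\inf_{0<\mu(A)<\mu(\Omega)}\frac{P(A)}{\min\{\mu(A),\mu(\Omega\setminus A)\}},
\qquad
\lambda_2=\inf_{\Var u>0}\frac{\EE\,\rho^2|\nabla u|^2}{\Var u},
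\]
where $u$ ranges over bounded Lipschitz functions.
\end{definition}

Lemma~\ref{lem:integrable} shows that admitting all locally Lipschitz $u\in L^2(\mu)$ gives the same $\lambda_2$. Finally, let
\[
a_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}
\]
be the mean of $|x_1|$ on the unit sphere. Then $a_3=1/2$, $a_d\le1/\sqrt d$, and $a_d\sim\sqrt{2/\pi d}$.

\subsection{Past Work}

\textbf{Cheeger and Buser Inequalities for Densities}

It is proved in~\cite{CMWW20} that $\Phi^2/4\le\lambda_2\le O_\alpha(d\max(L\Phi,\Phi^2))$, and that the sweep cut of a principal eigenfunction has sparsity at most $2\sqrt{\lambda_2}$. The scaling invariance used above is also theirs.

\textbf{Domains with the Largest Spectral Gap}

Szeg\H{o}~\cite{Sze54} and Weinberger~\cite{Wei56} showed that the ball maximizes the first nonzero Neumann eigenvalue at fixed volume. Weighted versions, such as~\cite{BCB16}, fix a weight and vary the domain. Bonnefont, Joulin and Ma~\cite{BJM16} gave two-sided estimates for the spectral gap of radial measures by separating radial and angular variables.

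\textbf{Domains That Are Hardest to Cut}

Esposito et al.~\cite{EFKNT12} proved that the disc has the longest shortest bisecting curve among planar convex sets of given area. The work closest to ours is by Cianchi, Ferone, Nitsch and Trombetti~\cite{CFNT17}. They showed that balls minimize the constant in the Poincar\'e trace inequality for $BV$ functions, and that the minimum is $1/a_d$. Their proof averages over bisecting hyperplanes, and we borrow this idea in Section~\ref{sec:hyperplane}. In their problem the optimal cut of the ball was already known. In ours, finding the optimal cut of the cone is the main task.

\textbf{Improved Poincar\'e Inequalities}

When $\alpha=0$ and $\rho$ is the distance to the complement of a domain, $1/\Phi$ and $1/\lambda_2$ are the constants in the improved Poincar\'e inequality~\cite{BS88,HS94,DD08}. Those papers give conditions under which the constants are finite. We know of no earlier determination of their least possible values in dimension $d\geq 3$.

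\subsection{Contributions}

We make three contributions:
\begin{enumerate}
\item a universal bound on $\Phi$, which only cones can attain;
\item the solution of the sparsest cut problem for the cone, which shows that this bound is sharp;
\item the sharp universal bound on $\lambda_2$, for all $\alpha$ and $d$.
\end{enumerate}

\begin{theorem}\label{thm:sparsity}
\textbf{The Cone Is the Hardest Density to Cut:}

Every $L$-Lipschitz density has a bisecting hyperplane of sparsity at most $\beta a_dL$. In particular
\[
\Phi\le\beta a_dL .
\]
If $d\ge\alpha+3$, or if $d=3$ and $\alpha=1$, then equality holds if and only if $\rho$ is a cone.
\end{theorem}

\begin{theorem}\label{thm:eigenvalue}
\textbf{The Cone Has the Largest Principal Eigenvalue:}

Let $k=\min\{\beta/2,\ \gamma/(d+1)\}$. Every $L$-Lipschitz density satisfies
\[
\lambda_2\le k(\beta-k)L^2 ,
\]
and cones attain equality. If $\beta(d-1)>2$, then only cones do.
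\end{theorem}

Setting $\alpha=1$ gives the statements in the abstract. For example, every $L$-Lipschitz probability density on $\RR^3$ has $\Phi\le L$ and $\lambda_2\le15L^2/16$. The last part of Theorem~\ref{thm:sparsity} does need a restriction on $d$ and $\alpha$.

\begin{lemma}\label{lem:converse}
If $\beta>(d-1)(d-2)$, then every $L$-Lipschitz density has $\Phi<\beta a_dL$.
\end{lemma}

This covers the plane for every $\alpha$. It also shows that the case $d=3$, $\alpha=1$ of Theorem~\ref{thm:sparsity} is an endpoint: the conclusion fails in $\RR^3$ for every larger $\alpha$.

\begin{corollary}\label{cor:poincare}
Let $d\ge3$, let $\Omega\subset\RR^d$ be a nonempty open set of finite volume, and put $\delta=\operatorname{dist}(\cdot,\partial\Omega)$. Let $C_p$ be the least constant such that $\inf_{t\in\RR}\int_\Omega|u-t|^p\le C_p\int_\Omega\delta^p|\nabla u|^p$ for all locally Lipschitz $u\in L^p(\Omega)$. Then
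\[
C_1\ge\frac1{a_d},\qquad C_2\ge\frac{(d+1)^2}{2(d-1)} .
\]
Balls attain both bounds. Only balls attain the first, and for $d\ge4$ only balls attain the second.
\end{corollary}

\subsection{Differences between our work and past work}

\begin{enumerate}
\item Our bounds involve only $L$, $d$ and $\alpha$, and they improve as $d$ grows. They show that the term $\Phi^2$ in the Buser inequality of~\cite{CMWW20} can be dropped, since $\Phi^2\le\beta L\Phi$.
\item They calibrate the guarantee $O(\sqrt{dL\Phi})$ for the spectral sweep cut. For fixed $\alpha$, that guarantee is better than our bound for hyperplanes only when $\Phi=O(L/d^2)$.
\item We optimize over the weight itself, with no assumption of symmetry, convexity or bounded support.
\end{enumerate}

\subsubsection{Technical Contribution}

The hardest step is to prove that no cut of the cone is sparser than a half-ball. We reduce to a surface of revolution and study its profile curve, a strategy used for other radial weights by Chambers~\cite{Cha19} among others. For $d\ge\alpha+3$, maximum principles show that the curve never crosses the equatorial plane, and the divergence theorem then finishes the proof. For $d=3$ and $\alpha=1$ the second variation at the half-ball is degenerate. There we use two exact integral identities along the curve.

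For the eigenvalue we adapt Weinberger's idea of using $d$ centered test functions. We replace his fixed radial profile by a power of the unknown density, and test with $x_i\rho^{-k}$.

\section{Paper Organization}

Section~\ref{sec:cone} solves the sparsest cut problem for the cone. Section~\ref{sec:eigenvalue} proves Theorem~\ref{thm:eigenvalue}, and can be read independently. Section~\ref{sec:hyperplane} proves Theorem~\ref{thm:sparsity} and Corollary~\ref{cor:poincare}. Section~\ref{sec:examples} proves Lemma~\ref{lem:converse}, and Section~\ref{sec:conclusion} lists what remains open. By scaling, we take $L=1$ from now on. The cone is then $(1-|x|)_+$, up to translation and rescaling.

\section{Isoperimetric Inequality for the Cone}\label{sec:cone}

In this section $B$ is the open unit ball, $r=|x|$ and $\rho=(1-r)_+$.

\begin{theorem}\label{thm:cone}
Suppose that $d\ge\beta+2$ or $(d,\beta)=(3,2)$. Then for every $A\subset B$ of locally finite perimeter in $B$,
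\[
P(A)\ge\beta a_d\min\{\mu(A),\mu(B\setminus A)\}.
\]
\end{theorem}

In both cases we have
\[
d\ge3,\qquad a_d\le\tfrac12,\qquad\theta:=\frac{\beta}{d-1}\le1,\qquad\sigma:=\frac{\theta}{1+\theta}\le\tfrac12 .
\]

\subsection{Proof Strategy: Reduction to a Surface of Revolution}

Put $P_0=\beta a_d\,\mu(B)/2$ and
\[
\F(A)=P(A)+\beta a_d\,\bigl|\mu(A)-\mu(B)/2\bigr| .
\]
The theorem says that $\F\ge P_0$. We assume that $\inf\F<P_0$ and derive a contradiction. We use two standard facts about the ordinary perimeter $\Per$.

\emph{Symmetrization}~\cite{CPS20}. Replace each slice $A\cap\partial B_r$ by the spherical cap of equal area centered at $-re_d$. This does not increase the perimeter inside any ball centered at $0$.

\emph{Regularity}~\cite{Tam84}. Suppose that, locally uniformly in $x$ and for small $\epsilon$, we have $\Per(A;B_\epsilon(x))\le\Per(E;B_\epsilon(x))+C\epsilon^d$ whenever $A\triangle E\Subset B_\epsilon(x)$. Then $\partial A$ is a $C^1$ hypersurface outside a closed singular set of dimension at most $d-8$. Blow-ups at boundary points are perimeter minimizing cones, and a point with a half-space as a blow-up is regular.

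\begin{lemma}\label{lem:minimizer}
There is a minimizer $A$ of $\F$ whose slices are caps centered at $-re_d$. Its boundary $\Sigma=B\cap\partial A$ is a nonempty $C^1$ hypersurface, smooth off the $x_d$-axis, where it satisfies
\begin{equation}\label{eq:EL}
\rho H=\beta(c-\ell),\qquad c=\nu\cdot x/r,
\end{equation}
for a constant $\ell$ with $|\ell|\le1/2$. Here $\nu$ is the outer normal and $H$ is the sum of the principal curvatures. Moreover, $\Sigma$ contains no sphere centered at $0$.
\end{lemma}

\begin{proof}
A minimizer exists by local $BV$ compactness and lower semicontinuity. We may symmetrize it, because $P(A)=\int_0^1\beta(1-R)^\alpha\Per(A;B_R)\,dR$. Since $\F(\emptyset)=\F(B)=P_0$, the set $\Sigma$ is nonempty.

The weight $\rho^\beta$ is positive and Lipschitz in $B$, so the regularity statement applies. A singular point off the axis would generate a $(d-2)$-sphere of singular points, which is impossible. At a point of the axis, a blow-up is a minimizing cone invariant under rotations about the axis. Its boundary consists of circular cones of zero mean curvature, so it is a horizontal hyperplane. Thus there are no singular points.

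Under a normal variation $v$ we have $\delta P=\int_\Sigma\rho^\alpha(\rho H-\beta c)v$ and $\delta\mu=\int_\Sigma\rho^\alpha v$, at first in the weak sense. Minimality gives $\delta P+\beta a_d|\delta\mu|\ge0$ for all $v$. Hence $\delta P=-\beta\ell\,\delta\mu$ with $|\ell|\le a_d$, which is~\eqref{eq:EL}. Off the axis this is a smooth ordinary differential equation for the profile curve, so $\Sigma$ is smooth there.

Suppose that $\partial B_R\subset\Sigma$. Passing to the complement if necessary, we may assume that $A$ agrees with $B_R$ near this sphere. Then $(d-1)\rho(R)/R=\beta(1-\ell)$. The function $G(b)=P(B_R(b))+\beta\ell\mu(B_R(b))$ is radial and smooth near $b=0$, and
\[
\Delta G(0)=\int_{\partial B_R}\bigl(\Delta\rho^\beta+\beta\ell\,\partial_r\rho^\alpha\bigr)
=-|\partial B_R|\,\frac{(d-1)\rho(R)^\alpha}{R}<0 .
\]
Translate the sphere by a small $b$, and restore the mass by changing its radius by $O(|b|^2)$. Since the sphere is critical, the second step changes $P+\beta\ell\mu$ by $o(|b|^2)$. So $P$ decreases at fixed mass, a contradiction.
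\end{proof}

\subsection{Equations for the Profile Curve}

Write $x=(x',z)$ and $y=|x'|$, and put $(y,z)=r(\cos\eta,\sin\eta)$ with $|\eta|<\pi/2$. Fix a component of the profile of $\Sigma$ in the open half-disc $\{y>0,\ r<1\}$. Parametrize it by arclength, so that
\[
(\dot y,\dot z)=(\cos\omega,-\sin\omega),\qquad\nu=(\sin\omega,\cos\omega).
\]
With $\psi=\eta+\omega$, we have $\dot r=\cos\psi$, $r\dot\eta=-\sin\psi$ and $c=\sin\psi$. The slices of $A$ are caps about $-re_d$, so $\cos\psi\ge0$, and we take $|\psi|\le\pi/2$. The principal curvatures are $\kappa_1=\dot\omega$ and $\kappa=\sin\omega/y$, and $H=\kappa_1+(d-2)\kappa$.

If $\cos\psi=0$ at some point, then $\psi$ has an extremum there, so $\kappa_1=c/r=\kappa$. The centered circle through that point then solves~\eqref{eq:EL} with the same initial data. By uniqueness it is our curve, contrary to Lemma~\ref{lem:minimizer}. So $\dot r>0$. We use $r$ as the parameter, and primes denote $d/dr$.

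The curve starts on the axis at some radius $h\in[0,1)$, with $\omega=0$. It ends on the axis or at $r=1$. Define
\[
p=rc,\qquad K=r\kappa,\qquad Y=1-cK,\qquad D=\kappa_1-\kappa,\qquad U=\rho^\gamma y^{d-1}D .
\]
The formulas above give
\begin{equation}\label{eq:basic}
K=c-\cos\psi\tan\eta,\quad r\eta'=-\tan\psi,\quad\frac{y'}y=\frac{Y}{r(1-c^2)},\quad p'=r\kappa_1,\quad\kappa'=D\,\frac{y'}y ,
\end{equation}
and~\eqref{eq:EL} becomes
\begin{equation}\label{eq:p}
p'+(d-2)K=\frac{\beta(p-\ell r)}{\rho}.
\end{equation}
Differentiating~\eqref{eq:EL}, with $H=D+(d-1)\kappa$ and $c'=D+\kappa-c/r$, gives
\begin{equation}\label{eq:U}
U'=(d-1+\beta)\,\rho^\beta y^{d-1}\Bigl(\kappa-\frac{\sigma c}r\Bigr).
\end{equation}
Since $\rho H$ and $y\kappa$ are bounded, $|U|\le C\rho^\beta y^{d-2}$. So \emph{$U$ tends to $0$ at both ends of the curve}.

At the start, $c(h)=\pm1$ if $h>0$, and $c(h)=0$ if $h=0$. Integrating $d(y^{d-2}\sin\omega)=Hy^{d-2}dy$ shows that $\kappa$ and $\kappa_1$ both tend to $H(h)/(d-1)$. Thus $D(h)=0$.

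We record one consequence. Suppose that $r_0\ge h$, that $D(r_0)=0$, and that $y'>0$ and $\kappa\le\kappa(r_0)$ just to the right of $r_0$. Then
\begin{equation}\label{eq:max}
K(r_0)\le\sigma c(r_0)\qquad\text{and}\qquad\kappa(r_0)\le\sigma+\theta(1-\ell).
\end{equation}
The first inequality is trivial if $r_0=0$. If it failed with $r_0>0$, then~\eqref{eq:U} would make $U$, and hence $\kappa'$, positive just to the right of $r_0$. The second follows by adding $\rho\kappa=\theta(c-\ell)$, which holds wherever $D=0$.

Finally, we may replace $A$ by the reflection of its complement in the plane $z=0$. This preserves $\F$ and the form of the slices, and changes the signs of $\eta,\omega,c,\kappa,\kappa_1$ and $\ell$.

\subsection{Key Technical Lemma: The Profile Never Turns Vertical}

\begin{lemma}\label{lem:vertical}
Along the curve, $|\omega|<\pi/2$.
\end{lemma}

\begin{proof}
Suppose that $|\omega|$ first reaches $\pi/2$ at $r_1$. By symmetry, assume that $\omega(r_1)=\pi/2$. With $y_1=y(r_1)$, we have there
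\[
\kappa=1/y_1,\qquad c=y_1/r_1\ge y_1,\qquad\rho\le1-y_1 .
\]

\emph{Case 1: $D(r_1)\ge0$.} Consider any point where $\omega\ge\pi/2$ and $U\ge0$. There $\eta<0<\psi$, so $K>c>0$, and $U'>0$ by~\eqref{eq:U}. Also $\kappa_1\ge\kappa>0$, so $\omega'>0$. Both conditions therefore persist from $r_1$ onward, and $U$ is strictly increasing there. This contradicts $U\to0$ at the end of the curve.

\emph{Case 2: $D(r_1)<0$.} Then $\kappa$ is decreasing just before $r_1$. So its maximum on $[h,r_1]$ exceeds $1/y_1$, and is attained at some $r_0<r_1$ with $D(r_0)=0$. By~\eqref{eq:max},
\[
1/y_1<\sigma+\theta(1-\ell)\le2 ,
\]
so $y_1>1/2$. On the other hand, $H<(d-1)\kappa$ at $r_1$, so~\eqref{eq:EL} gives
\[
\theta(y_1-\ell)<\frac{1-y_1}{y_1}<\sigma+\theta(1-\ell)-1 .
\]
Hence $1-\sigma<\theta(1-y_1)\le1-y_1$, so $y_1<\sigma\le1/2$. This is a contradiction.
\end{proof}

Consequently $y'>0$ and $Y>0$ on $(h,1)$, and the curve ends at $r=1$. This applies to every component of the profile. Since the slices of $A$ are caps, there is only one component.

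As $r\to1$, the increasing function $y$ has a positive limit. So $K$ stays bounded, and $\eta$ has a limit in $(-\pi/2,\pi/2)$. Equation~\eqref{eq:p} says that $(\rho^\beta(p-\ell))'=\rho^\beta(\beta\ell-(d-2)K)$, and therefore
\[
\rho^\beta(\ell-p)=\int_r^1\rho^\beta\bigl(\beta\ell-(d-2)K\bigr).
\]
It follows that $p\to\ell$, so $\psi$ and $K$ have limits. Put $q=(\ell-p)/\rho$. The last display and~\eqref{eq:p} show that $q$ and $p'$ extend continuously to $r=1$, with
\begin{equation}\label{eq:end}
p(1)=c(1)=\ell,\qquad p'(1)=q(1)=\frac{\beta\ell-(d-2)K(1)}{\gamma}.
\end{equation}

\subsection{Signs of the Curvatures}

By symmetry we now assume that $\ell\ge0$. Define
\[
\Theta=p'-c^2K=\frac{\beta(p-\ell r)}\rho-(d-2+c^2)K .
\]
Note that $\Theta(h)=0$. From~\eqref{eq:basic},
\begin{equation}\label{eq:cK}
c'=\frac{\Theta-cY}r,\qquad K'=\frac{cK^2}r+\Theta\,\frac{y'}y .
\end{equation}
Differentiate the second expression for $\Theta$ using~\eqref{eq:cK}. In the resulting term $(d-2+c^2)cK^2/r$, substitute $(d-2+c^2)K=\beta r(c-\ell)/\rho-\Theta$. This gives
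\begin{equation}\label{eq:Theta}
(\rho^\beta\Theta)'=\rho^\beta(S-Q\Theta),
\end{equation}
where
\[
S=\frac{\beta(p-\ell)}{\rho^2}+\frac{\beta\ell cK}\rho+\frac{2c^2KY}r,
\qquad
Q=\frac{cK}r+(d-2+c^2)\frac{y'}y .
\]

\begin{lemma}\label{lem:signs}
Along the curve, $c\ge0$, $\kappa\ge0$ and $D\le0$.
\end{lemma}

\begin{proof}
Let $(r_0,r_1)$ be a component of $\{p<0\}$ in $(h,1)$. Then $\Theta(r_0)\le0$, because either $r_0=h$, or $c(r_0)=0$ and $p'(r_0)\le0$. At a point of this interval where $\Theta>0$, the second expression for $\Theta$ gives $K<0$. Then $0<cK<1$, so $Q>0$ and $S<0$, and $\rho^\beta\Theta$ is decreasing. Hence $\Theta\le0$ on the whole interval.

It follows that $p'<0$ on the interval. Indeed, where $K<0$ we have $p'\le c^2K<0$, and where $K\ge0$ we use~\eqref{eq:p}. So $p(r_1)<0$. This is impossible, since $p(r_1)$ equals $0$ or $\ell$. Thus $c\ge0$.

Next let $(r_0,r_1)$ be a component of $\{\kappa<0\}$. Then $U(r_0)\le0$, because either $r_0=h$ or $\kappa'(r_0)\le0$. By~\eqref{eq:U}, $U$ is strictly decreasing on the interval. So $\kappa$ is decreasing there, which forces $r_1=1$ and $U(1)<0$. This contradiction shows that $\kappa\ge0$.

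Finally, suppose that $U$ has a positive maximum, necessarily at an interior point. There $D>0$, $\kappa=\sigma c/r$ and $\kappa'\le\sigma(c/r)'$. Since $K\le c$, we have $y'/y\ge1/r$, so $\kappa'\ge D/r$. But $(c/r)'=(D+\kappa-2c/r)/r\le D/r$. As $\sigma<1$, this is a contradiction.
\end{proof}

In particular $\kappa$ is nonincreasing. If $h=0$, then $\kappa(0)=-\theta\ell\le0$, so $\kappa\equiv0$ and $A$ is a half-ball. If $h>0$, then $c(h)=1$, the curve starts at $(0,h)$, and $B_h\subset A$. In that case~\eqref{eq:max} gives
\begin{equation}\label{eq:start}
0<p'(h)=K(h)=\frac{\theta h(1-\ell)}{1-h}\le\sigma,\qquad\kappa\le\sigma+\theta(1-\ell).
\end{equation}

\begin{lemma}\label{lem:calibration}
The function $\eta$ is negative somewhere. In particular, $h>0$.
\end{lemma}

\begin{proof}
Otherwise each slice of $E=B\setminus A$ is a cap about $re_d$, no larger than a hemisphere. The mean of $z/r$ on such a cap is at least $a_d$. The divergence theorem for the field $\rho^\beta e_d$ gives
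\begin{equation}\label{eq:calibration}
P(A)\ge\int_\Sigma\rho^\beta\,\nu\cdot e_d=\beta\int_E\frac zr\,d\mu\ge\beta a_d\,\mu(E).
\end{equation}
So $\F(A)\ge P_0$, contrary to assumption.
\end{proof}

\subsection{The Case $d\ge\beta+2$}

We claim that $p\le\ell$. If not, then by~\eqref{eq:end} and~\eqref{eq:start}, $p$ has an interior maximum larger than $\ell$. At that point $p'=0$ and $(d-2)K=\beta(p-\ell r)/\rho>0$. Differentiating~\eqref{eq:p}, and using $K'=K/r-Ky'/y$ at that point, we obtain
\[
p''=\frac{\beta(p-\ell)}{\rho^2}+(d-2)K\Bigl(\frac{y'}y-\frac1r\Bigr)
=\frac{(d-2)K-\beta c}{\rho}+(d-2)K\,\frac{y'}y .
\]
If $K<c$, then $y'/y>1/r$ and the first expression is positive. If $K\ge c$, the second is positive, because $d-2\ge\beta$. Either way $p''>0$ at a maximum, which proves the claim.

Thus $q(1)\ge0$, and~\eqref{eq:end} gives $K(1)\le\beta\ell/(d-2)\le c(1)$. By~\eqref{eq:basic}, $\eta(1)\ge0$. Since $c\ge0$, the function $\eta$ is nonincreasing. So $\eta\ge0$ everywhere, contradicting Lemma~\ref{lem:calibration}. This proves Theorem~\ref{thm:cone} when $d\ge\beta+2$.

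\subsection{The Case $d=3$, $\beta=2$}

Here $\theta=1$ and $\sigma=1/2$. We again need $p\le\ell$, but the proof is different.

\begin{lemma}\label{lem:three}
Along the curve, $p\le\ell$.
\end{lemma}

\begin{proof}
Suppose that $q$ has a negative minimum on $[h,1]$, at $r_*$. Since $\rho q'=q-p'$ and $p'(h)>0$, we have $r_*\ne h$. So $p'(r_*)=q(r_*)<0$, by~\eqref{eq:end} if $r_*=1$. In particular $\Theta(r_*)<0$. Let $r_0\ge h$ be the last zero of $\Theta$ before $r_*$.

We have $S(r_0)\le0$. Otherwise~\eqref{eq:Theta} and $Q\ge0$ would make $\rho^2\Theta$ increase to the right of $r_0$. So at $r_0$,
\[
q\ge\ell cK+\rho c^2KY/r .
\]
Substituting $\ell=rc+\rho q$ gives
\[
q(1-\rho cK)\ge c^2K(r+\rho Y/r)\ge c^2K(r+\rho Y)=c^2K(1-\rho cK).
\]
Hence $W:=\rho(q-c^2K)=\ell-p-\rho c^2K$ is nonnegative at $r_0$.

On $(r_0,r_*)$ we have $\Theta<0$, so~\eqref{eq:cK} gives $(c^2K)'\le c^2K(3cK-2)/r$. Therefore
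\[
W'=-\Theta-\rho(c^2K)'>0\qquad\text{wherever }cK\le2/3 .
\]
Wherever $W\ge0$ we have $p\le\ell$, and then~\eqref{eq:start} gives $cK=p\kappa\le\ell(3/2-\ell)\le1/2$. So $W$ stays nonnegative on $[r_0,r_*)$. Thus $q(r_*)\ge0$, a contradiction.
\end{proof}

Put $M=\cos\eta/\cos\psi$. From~\eqref{eq:basic} and Lemma~\ref{lem:signs},
\begin{equation}\label{eq:M}
z'=-KM,\qquad z=M(p-rK),\qquad M^{-2}=1-2cK+K^2,\qquad M'=\frac{McD}{1-c^2}\le0 .
\end{equation}
The function $M$ is continuous on $[h,1]$, and $M(h)=1/(1-K(h))=(1-h)/(1-2h+\ell h)$. In polar coordinates,
\[
P(A)=2\pi\int_h^1r\rho^2M,\qquad
\mu(A)-\frac{\mu(B)}2=2\pi\Bigl(\int_0^hr^2\rho+m\Bigr),\qquad m:=\int_h^1r\rho z .
\]
Also $\beta a_3=1$ and $P_0=2\pi\int_0^1r\rho^2$. Equation~\eqref{eq:p} now reads
\begin{equation}\label{eq:p3}
(\rho^2p)'=-2\ell r\rho-\rho^2K .
\end{equation}

\textbf{First identity.} Let $T=(1-2r)p+\ell r^2$. Since $0\le p\le\ell$, we have $T\ge\rho^2p\ge0$. By~\eqref{eq:p3}, $(\rho^2T)'=-\rho^2(2p+(1-2r)K)$. Multiplying by $M$ and using~\eqref{eq:M} gives
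\[
M(\rho^2T)'=\rho^2(z'-2z)=(\rho^2z)'+2r\rho z .
\]
Integrate over $[h,1]$, noting that $z(h)=h$ and $M(h)T(h)=h(1-h)$. This yields
\[
2m=h^2(1-h)^2-\int_h^1M'\rho^2T>0 .
\]

\textbf{Second identity.} By~\eqref{eq:p3} and~\eqref{eq:M},
\[
(\rho^2pz)'=-2\ell r\rho z-r\rho^2M(2cK-K^2)=-2\ell r\rho z-r\rho^2(M-1/M).
\]
Integrate over $[h,1]$ and use $M-1/M\le2M-2$. This yields
\[
\int_h^1r\rho^2M\ge\int_h^1r\rho^2+\tfrac12h^2(1-h)^2-\ell m .
\]

Since $\frac12h^2(1-h)^2=\int_0^h(r\rho^2-r^2\rho)$, the two identities give
\[
\F(A)\ge P_0+2\pi(1-\ell)m>P_0 .
\]
This contradiction completes the proof of Theorem~\ref{thm:cone}.\qed

\section{Sharp Upper Bound on the Principal Eigenvalue}\label{sec:eigenvalue}

In this section we prove Theorem~\ref{thm:eigenvalue}.

\subsection{Integrability of the Test Functions}

The second part of the next lemma is a version of the principle that a spectral gap forces exponential integrability~\cite{GM83}.

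\begin{lemma}\label{lem:integrable}
Let $\rho$ be a $1$-Lipschitz density.
\begin{enumerate}
\item[(a)] $\lambda_2\Var u\le\EE\rho^2|\nabla u|^2$ for every $u\in L^2(\mu)$ that is locally Lipschitz in $\Omega$.
\item[(b)] If $0\le j<\sqrt{\lambda_2}$, then $\int(1+|x|^2)\rho^{-2j}d\mu<\infty$.
\item[(c)] $\lambda_2\le\beta^2/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The cutoff $\chi=\min\{1,(\rho/\epsilon-1)_+\}$ has compact support in $\Omega$. The function $\rho|\nabla\chi|$ is at most $2$, and vanishes where $\rho>2\epsilon$. Apply the definition of $\lambda_2$ to $\chi u$ and let $\epsilon\to0$.

(b) Let $w=(R+|x|)\rho^{-j}$, with $R$ so large that $j_1:=j+\max\rho/R<\sqrt{\lambda_2}$. Then $\rho|\nabla w|\le j_1w$. Applying (a) to $w_n=\min(w,n)$ gives, for every $t>0$,
\[
(1-j_1^2/\lambda_2)^{1/2}(\EE w_n^2)^{1/2}\le\EE w_n\le t+(\EE\mathbf 1_{w>t})^{1/2}(\EE w_n^2)^{1/2}.
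\]
Fixing a large $t$ shows that $\EE w_n^2$ is bounded.

(c) Otherwise (b) with $j=\beta/2$ gives $\int_\Omega\rho^{-1}<\infty$. But on any line meeting $\Omega$, the density tends to $0$ at the ends of each interval on which it is positive. So the integral of $\rho^{-1}\ge|(\log\rho)'|$ over that interval is infinite. This contradicts Fubini's theorem.
\end{proof}

\subsection{Upper Bounding the Rayleigh Quotient}

If $\beta(d-1)\le2$, then $k=\beta/2$ and the upper bound is Lemma~\ref{lem:integrable}(c). Assume then that $\beta(d-1)>2$, so that $k=\gamma/(d+1)<\beta/2$. Since $k^2<k(\beta-k)$, we may also assume that $\lambda_2>k^2$.

Put $m=\alpha-2k$, so that $m+1=\beta-2k>0$. By Lemma~\ref{lem:integrable}(b), $\int_\Omega(1+|x|^2)\rho^m<\infty$, and all the integrals over $\Omega$ below converge. Translate so that $\int x\rho^{-k}d\mu=0$, and write $\hat x=x/|x|$. Apply Lemma~\ref{lem:integrable}(a) to the functions $x_i\rho^{-k}$ and sum over $i$:
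\begin{equation}\label{eq:rayleigh}
\lambda_2\int|x|^2\rho^m\le d\int\rho^{m+2}-2k\int\rho^{m+1}x\cdot\nabla\rho+k^2\int|x|^2\rho^m|\nabla\rho|^2 .
\end{equation}
Integrating by parts against the fields $x$ and $|x|x$ gives
\[
d\int\rho^{m+2}=-(m+2)\int\rho^{m+1}x\cdot\nabla\rho,
\qquad
(d+1)\int|x|\rho^{m+1}=-(m+1)\int|x|^2\rho^m\,\hat x\cdot\nabla\rho .
\]
To justify these, replace $\rho^{m+2}$ and $\rho^{m+1}$ by the compactly supported Lipschitz functions $(\rho^{m+2}-\epsilon)_+$ and $(\rho^{m+1}-\epsilon)_+$, and let $\epsilon\to0$. So the first two terms on the right of~\eqref{eq:rayleigh} add up to
\[
-\gamma\int\rho^{m+1}x\cdot\nabla\rho\le\gamma\int|x|\rho^{m+1}=-k(\beta-2k)\int|x|^2\rho^m\,\hat x\cdot\nabla\rho .
\]
Since $|\nabla\rho|\le1$, we have $-\hat x\cdot\nabla\rho\le1-\frac12|\nabla\rho+\hat x|^2$. We obtain the upper bound, with a remainder that measures the deviation from a cone:
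\begin{equation}\label{eq:stability}
\lambda_2\le k(\beta-k)-\frac{k(\beta-2k)}2\cdot\frac{\int|x|^2\rho^m\,|\nabla\rho+\hat x|^2}{\int|x|^2\rho^m}.
\end{equation}

If $\lambda_2=k(\beta-k)$, then $\nabla\rho=-\hat x$ almost everywhere in $\Omega$. On each component of $\Omega$ we then have $\rho=R-|x|$ for some $R$. As $\rho$ vanishes on its boundary, the component is $B_R$. So there is only one component, and $\rho$ is a cone.

\subsection{Lower Bound for the Cone}

Let $\rho=(1-r)_+$ and $\Lambda=k(\beta-k)$. We use only that $0<k<\beta$ and $(d+1)k\le\gamma$. Let $w(r)$ be the probability density on $(0,1)$ proportional to $r^{d-1}\rho^\alpha$, and put
\[
\LL f=w^{-1}(\rho^2wf')'=\rho^2\Bigl(f''+\frac{d-1}rf'\Bigr)-\gamma\rho f' .
\]
Split a Lipschitz function into its spherical mean and the remainder. Both the variance and the energy split accordingly. The spectral gap of the unit sphere is $d-1$, so it suffices to prove two inequalities for Lipschitz functions $v$ on $[0,1]$:
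\begin{align}
\int_0^1\rho^2\Bigl(v'^2+\frac{d-1}{r^2}v^2\Bigr)w&\ge\Lambda\int_0^1v^2w\qquad\text{if }v(0)=0,\label{eq:angular}\\
\int_0^1\rho^2v'^2w&\ge\Lambda\Var_wv .\label{eq:radial}
\end{align}

For~\eqref{eq:angular}, take $f=r\rho^{-k}$. Direct calculation gives
\[
-\LL f+\frac{(d-1)\rho^2}{r^2}f=\Bigl(\Lambda+\bigl(\gamma-(d+1)k\bigr)\frac\rho r\Bigr)f\ge\Lambda f .
\]
Multiply the pointwise inequality $v'^2\ge f'(v^2/f)'$ by $\rho^2w$ and integrate by parts. The boundary term $\rho^2wv^2f'/f$ vanishes at both ends, and~\eqref{eq:angular} follows.

For~\eqref{eq:radial} we use the criterion of Chen and Wang~\cite{CW97}, and include its short proof. Choose $g$ with $g'=r\rho^{-1-k}$ and $\int gw=0$. Then
\[
\LL g=d\rho^{1-k}-(\beta-k)r\rho^{-k},\qquad
(-\LL g-\Lambda g)'=\bigl(d+\beta-(d+1)k\bigr)\rho^{-k}\ge0 .
\]
Since $\rho^2wg'$ vanishes at both ends, $-\LL g-\Lambda g$ has mean zero. Being nondecreasing, it has nonnegative integral against $w$ over each interval $(r,1)$. That is, $\Lambda\int_r^1gw\le(\rho^2wg')(r)$. By Cauchy--Schwarz, $(v(t)-v(s))^2\le(g(t)-g(s))\int_s^tv'^2/g'$ for $s<t$. Hence
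\[
\Var_wv=\iint_{s<t}(v(t)-v(s))^2w(s)w(t)\le\int_0^1\frac{v'(r)^2}{g'(r)}\Bigl(\int_r^1gw\Bigr)dr\le\frac1\Lambda\int_0^1\rho^2v'^2w .
\]
This completes the proof of Theorem~\ref{thm:eigenvalue}.\qed

\section{Every Density Has a Sparse Hyperplane Cut (proof of Theorem~\ref{thm:sparsity})}\label{sec:hyperplane}

For each unit vector $e$, choose a hyperplane $H_e\perp e$ that bisects $\mu$. The function $\rho^\beta$ is Lipschitz and tends to $0$ at infinity. So for $x\in H_e$,
\begin{equation}\label{eq:line}
2\rho(x)^\beta\le\int_\RR|\partial_e\rho^\beta(x+te)|\,dt .
\end{equation}
Integrating over $H_e$ shows that this cut has sparsity at most $\beta\,\EE|\partial_e\rho|$. The latter is a continuous function of $e$, and its average over the sphere is $\beta a_d\,\EE|\nabla\rho|\le\beta a_d$. This proves the inequality.

\begin{lemma}\label{lem:rigid}
For any $d$ and $\alpha$, if $\Phi=\beta a_d$, then $\rho$ is a cone.
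\end{lemma}

\begin{proof}
Equality forces $|\nabla\rho|=1$ almost everywhere in $\Omega$. It also forces equality in~\eqref{eq:line} for every $e$ and almost every $x\in H_e$. By continuity, on every line parallel to $e$ the density is nondecreasing up to $H_e$ and nonincreasing afterwards. In particular, its superlevel sets are convex.

The set $Z$ where $\rho$ is largest is convex. It has empty interior because $|\nabla\rho|=1$, so it lies in a hyperplane $\Pi$. Fix $o\in Z$, and let $e$ not be parallel to $\Pi$. The projection of $o$ onto $H_e$ lies in $Z\subset\Pi$, so it equals $o$. Thus $o\in H_e$ for a dense set of directions $e$.

Consequently $\nabla\rho(x)\cdot e\le0$ whenever $\rho$ is differentiable at $x$ and $(x-o)\cdot e>0$. So $\nabla\rho=-(x-o)/|x-o|$ almost everywhere in $\Omega$. As in Section~\ref{sec:eigenvalue}, $\rho$ is a cone.
\end{proof}

Conversely, Theorem~\ref{thm:cone} shows that cones have $\Phi\ge\beta a_d$ in the stated range of $d$ and $\alpha$. This completes the proof of Theorem~\ref{thm:sparsity}.\qed

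\begin{proof}[Proof of Corollary~\ref{cor:poincare}]
Take $\alpha=0$, and let $\rho$ be $\delta$ extended by zero. This is a $1$-Lipschitz density, and it is a cone exactly when $\Omega$ is a ball. We have $C_2=1/\lambda_2$ by Lemma~\ref{lem:integrable}(a). We have $C_1=1/\Phi$ by the coarea formula and smooth approximation of indicator functions. Now apply Theorems~\ref{thm:sparsity} and~\ref{thm:eigenvalue}, where $k=2/(d+1)$.
\end{proof}

\section{Half-Balls Fail in the Plane and for Large Exponents: Examples}\label{sec:examples}

We prove Lemma~\ref{lem:converse}. By Lemma~\ref{lem:rigid}, it suffices to treat the cone $\rho=(1-|x|)_+$. For a half-ball, \eqref{eq:calibration} is an equality in every dimension. So a half-ball has weighted perimeter $P_0=\beta a_d\mu(B)/2$, and we must find a bisecting cut of smaller perimeter.

With $y=|x'|$, consider the sets $A=\{x\in B:z<\epsilon(1-ty)\}$. For fixed $t$, as $\epsilon\to0$,
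\[
\mu(A)-\frac{\mu(B)}2=\epsilon\,|S^{d-2}|\int_0^1(1-y)^\alpha(1-ty)\,y^{d-2}dy+o(\epsilon).
\]
The integral changes sign at $t_0=(d-1+\beta)/(d-1)$. So we can choose $t=t(\epsilon)\to t_0$ such that $A$ bisects $\mu$. Its perimeter is
\[
P(A)=\sqrt{1+\epsilon^2t^2}\int_{y<1}\rho\bigl(x',\epsilon(1-ty)\bigr)^\beta dx' .
\]
Since $\rho(x',z)\le\rho(x',0)$, Fatou's lemma gives
\[
\limsup_{\epsilon\to0}\frac{P(A)-P_0}{\epsilon^2}\le\frac{|S^{d-2}|}2\int_0^1\Bigl(t_0^2(1-y)^\beta-\beta(1-y)^\alpha\frac{(1-t_0y)^2}y\Bigr)y^{d-2}dy .
\]
For $d=2$ the integral is $-\infty$. For $d\ge3$, evaluating the Beta integrals shows that it equals
\[
\frac{\beta\bigl((d-1)(d-2)-\beta\bigr)}{(d-1)^2(d-2+\beta)}\int_0^1y^{d-3}(1-y)^\alpha dy .
\]
So $P(A)<P_0$ for small $\epsilon$ whenever $\beta>(d-1)(d-2)$.\qed

\section{Conclusion and Future Directions}\label{sec:conclusion}

For $(\alpha,\beta,\gamma)=(1,2,3)$ and $d\ge3$, the cone is the only density that maximizes $\Phi/L$, and the only one that maximizes $\lambda_2/L^2$. The maximal eigenvalue is determined for all $\alpha\ge0$ and $d\ge2$.

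For sparsity, some cases remain. We have not decided whether half-balls are optimal cuts of the cone when $d-2<\beta\le(d-1)(d-2)$, apart from $(d,\beta)=(3,2)$. When $\beta>(d-1)(d-2)$, and in particular in the plane, we do not know the supremum of $\Phi/L$, or whether the cone is still the hardest density to cut.

It would also be interesting to have a quantitative form of Lemma~\ref{lem:rigid} analogous to~\eqref{eq:stability}, and to find the densities that are hardest to cut into three or more pieces.

\end{document}
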